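# Transferability of Age-Optimal Policies in Bottleneck-Free Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study all-to-all tracking of $M$ Gaussian random walks over a fixed multi-hop collision network of bounded degree. We assume that the network is bottleneck-free: few nodes lie in large regions that a bounded number of links cut off. For oblivious policies, whose estimation error is proportional to the age of information, we prove three results. (i) For large $M$, the optimal average age divided by $M$ is approximated arbitrarily well by a finite-range labeling problem whose definition does not involve $M$. (ii) On locally convergent hyperfinite sequences, such as locally convergent planar or unit-disk networks, a labeling rule optimized on one sufficiently large graph is near-optimal on all larger ones. Only auxiliary routes must be computed from the new topology. (iii) Hyperfiniteness cannot be dropped: two expander sequences with the same local limit can have different optimal ages. In addition, when $o(M)$ disjoint paths cover the nodes, we find the optimal error of the latest-sample estimator. It is asymptotic to $\sigma^2M/2$ for oblivious policies and to $\sigma^2M/6$ for general causal policies.

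**Index Terms:** Age of information, remote estimation, multi-hop networks, transferability, sparse graph limits

## 1. Introduction

Teams of sensors or robots often need every member to hold a current picture of all the others. Chen, NaderiAlizadeh, Ribeiro and Saeedi Bidokhti [1, 2] model this task as the estimation of $M$ random walks over a multi-hop collision network. They propose to train a graph neural network (GNN) on a small graph and deploy it on a large one. Three difficulties separate this proposal from a performance guarantee. (i) *Optimality:* the best achievable error is unknown. (ii) *Closed-loop operation:* a small change in each action may have a large effect on the long-run error. (iii) *Sparsity:* a network that grows at constant degree has the zero graphon as its limit.

On the first difficulty, the age of information (AoI) [3] has been minimized for a single flow in interference-free networks [4], bounded for all-to-all dissemination [5], and optimized over stationary randomized multi-hop policies [6]. The gain of threshold sampling over age-based sampling is understood for one hop [7, 8]. On the second, the transferability theorems of [1, 2, 9] compare network outputs or action distributions for given inputs. They do not compare the resulting long-run error with the optimum. On the third, GNN link schedulers have been analyzed on perturbed grids [10]. The notions of local convergence [11], local-global convergence [12] and local partitioning [13] describe which combinatorial optima carry over between sparse graphs, and [14] studies this question for neural solvers. These tools concern local objectives. All-to-all estimation does not have that form, since every source must reach the whole graph and every node tracks $M$ ages.

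This paper shows that, in the absence of bottlenecks, the age problem is nevertheless local to first order. All results concern bottleneck-free sequences of bounded degree, and the first three concern oblivious policies. The contributions are:

1. We reduce age minimization to a labeling problem with a finite alphabet and a finite range, both independent of $M$ (Theorem 1). The main step shows that long-distance delivery needs an arbitrarily small share of the capacity of *every* link.
2. We prove closed-loop transferability of local labeling rules. On locally convergent hyperfinite sequences, a rule optimized on one graph is near-optimal on all larger graphs, even against centralized schedules (Theorem 2).
3. We show that local statistics do not determine the optimal age on expanders (Theorem 3).
4. We determine the first-order optimal error, for oblivious and for general causal policies, when $o(M)$ disjoint paths cover the network (Theorem 4).

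The graph is fixed during a run. The policies are executed without a coordinator, but their auxiliary routes are computed once from the whole topology. The results are asymptotic, and they concern the policy class constructed here rather than the trained networks of [1].

## 2. System Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $M$ nodes and degrees at most a fixed $\Delta\ge2$. Node $j$ observes $\zeta^{(j)}_{k+1}=\zeta^{(j)}_k+\Lambda^{(j)}_k$, where $\zeta_0^{(j)}=0$ and the $\Lambda_k^{(j)}\sim\mathcal N(0,\sigma^2)$ are independent. All nodes start with the time-zero samples.

In each slot, a node may send one sample, its own or a cached one, to one neighbor. Delivery takes one slot. As in [1], transmissions fail if they share a receiver or use an edge in opposite directions. A set of arcs (directed edges) is *collision-free* if no two of them share a tail, share a head, or are opposite.

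Node $i$ estimates $\zeta_k^{(j)}$ by the newest sample $\hat\zeta^{(i)}_{j,k}$ that it holds. The age of that sample is $h^{(i)}_{j,k}$, and $h^{(i)}_{i,k}=0$. The estimation error and average age of a policy $\pi$ are
$$
L^\pi=\limsup_{K\to\infty}\frac1{M^2K}\sum_{k<K}\sum_{i,j}\mathbb E\big(\hat\zeta^{(i)}_{j,k}-\zeta^{(j)}_k\big)^2,\qquad
J^\pi=\limsup_{K\to\infty}\frac1{M^2K}\sum_{k<K}\sum_{i,j}\mathbb E\,h^{(i)}_{j,k}.
$$
A policy is *oblivious* if its decisions are independent of the processes. In that case $L^\pi=\sigma^2J^\pi$ [2, Lemma 1]. Let $J^*(\mathcal G)$ be the infimum of $J^\pi$ over oblivious policies, and $L^*(\mathcal G)$ the infimum of $L^\pi$ over all causal policies. Both infima allow randomization, central control and unlimited caches.

A *timetable* is a periodic sequence of collision-free arc sets in which each arc is assigned a source. The sender transmits its newest sample of that source. To execute a timetable, a node needs its own entries, a common clock and one cached sample per source.

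We consider sequences $(\mathcal G_M)$, where the size $M$ ranges over an infinite set. Let $\mathcal B_r(v)$ be the induced ball of radius $r$ around $v$. It has at most $\Delta^{r+1}$ nodes.

**Definition 1.** A node $v$ is *$(\lambda,r)$-good* if at least $\lambda$ edges leave every set that contains $\mathcal B_r(v)$ and has at most $M/2$ nodes. A sequence is *bottleneck-free* if, for every $\lambda$ and $\eta>0$, there is $r$ such that all but $\eta M$ nodes are $(\lambda,r)$-good for all large $M$.

It suffices that every set $A$ with $|A|\le M/2$ has at least $\psi(|A|)$ boundary edges, where $\psi$ tends to infinity, however slowly. Square grids, square tori and expanders qualify. So do their bounded-degree supergraphs on the same nodes.

Let $d_r(\mathcal G,\mathcal G')$ be the total variation distance between the laws of the rooted radius-$r$ ball at a uniform node of each graph. A sequence is *locally convergent* if it is Cauchy for every $d_r$ [11]. It is *hyperfinite* if, for every $\gamma>0$, there is $\kappa$ such that each $\mathcal G_M$ can be split into components of at most $\kappa$ nodes by deleting at most $\gamma M$ edges. Planar and unit-disk graphs of bounded degree are hyperfinite. Expanders are not.

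## 3. Proposed Planning Framework

We first define plans, which describe short-range forwarding (Section 3.1). We then describe the local rules that generate them (Section 3.2) and state the results (Section 3.3).

### 3.1. Plans

Fix integers $\theta=(n,R,Q)$, each at least 2, and put $T=n^4$. One should picture the sources as divided into $Q$ classes, and time as divided into epochs of about $M/n$ slots.

An *$R$-forest* is a collection of node-disjoint trees in $\mathcal G$, each directed away from a root and having between $R$ and $(\Delta+1)R$ nodes. It need not cover $\mathcal V$.

**Definition 2.** A *plan* consists of collision-free sets $D_1,\dots,D_Q$ and $R$-forests $F_{a,t}$, for $1\le a\le Q$ and $1\le t\le T$. For every arc $e$ and every $t$, it must satisfy
$$
\#\{a:e\in F_{a,t}\}\le \frac{w_e}{n}+\frac Q{n^2},\qquad w_e=\#\{q:e\in D_q\}. \tag{1}
$$
Its *cost* is the average, over $v$, $a$ and $t$, of
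$$
g_{a,t}(v)=\frac1n\min\Big(\{n^2\}\cup\{t-s:\ 1\le s\le t,\ v\in F_{a,s}\}\Big)\in[0,n]. \tag{2}
$$
The minimum cost of a plan is $C^*_\theta(\mathcal G)$.

The forest $F_{a,t}$ distributes the samples of class $a$ in epoch $t$, and (1) reserves the slots for doing so. A plan pretends that every root obtains these samples for free.

### 3.2. Local Rules

**Lemma 1.** There are a finite alphabet $\Sigma$ and a radius $\rho$, depending only on $\Delta$ and $\theta$, with the following properties. Every labeling $\mathcal V\to\Sigma$ determines a plan, and every plan arises in this way. The cost is $M^{-1}\sum_vc(v)$, where $c(v)\in[0,n]$ depends only on the labeled ball $\mathcal B_\rho(v)$.

*Proof.* A label consists of a name in $\{1,\dots,\Delta^2+1\}$ and one list of names for each of the $Q+QT$ arc sets. The arc $(u,v)$ is proposed for a set if the name of $v$ is on the corresponding list of $u$. Clean the proposal in three steps:

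1. Remove from each $D_q$ all arcs that conflict with another proposed arc.
2. Remove from each $F_{a,t}$ all components that are not outward-directed trees of a permitted size.
3. Remove every remaining tree that contains an arc violating (1).

The result is a plan, and each test inspects a bounded neighborhood. Let $c(v)$ be the average of (2) over $a$ and $t$. Names can be chosen distinct within distance two, and such names encode any given plan. ∎

Give the nodes independent uniform random features. A *local rule* $\varphi$ of radius $\ell$ computes the label of $v$ from $\mathcal B_\ell(v)$ and its features. A GNN with receptive field $\ell$, random features [15] and outputs in $\Sigma$ is such a rule. Let $C(\varphi,\mathcal G)$ be the expected cost of its plan. The expectation of $c(v)$ depends only on $\mathcal B_{\ell+\rho}(v)$, so
$$
|C(\varphi,\mathcal G)-C(\varphi,\mathcal G')|\le n\,d_{\ell+\rho}(\mathcal G,\mathcal G'). \tag{3}
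$$

### 3.3. Fundamental Analysis: Transferability

*1) Reduction to a local problem.*

**Theorem 1.** Let $(\mathcal G_M)$ be bottleneck-free with degrees at most $\Delta$, and let $\epsilon>0$. Choose $n$, then $R$, then $Q$ sufficiently large. For all large $M$:

(a) every plan of cost $C$ on $\mathcal G_M$ can be converted into a timetable $\pi$ with $J^\pi/M\le(1+\epsilon)C+\epsilon$;

(b) $C^*_\theta(\mathcal G_M)\le J^*(\mathcal G_M)/M+\epsilon$.

Section 4.1 shows that $J^*=O(\Delta M)$. The two parts therefore give $|J^*/M-C^*_\theta|=O(\Delta\epsilon)$ for $\epsilon\le1$.

*2) Transferability of policies.* Let $J^\varphi(\mathcal G_M)$ be the expected average age when the plan of a rule $\varphi$ is converted by Theorem 1(a).

**Theorem 2.** Let $(\mathcal G_M)$ be bottleneck-free with degrees at most $\Delta$, and let $\epsilon>0$.

(a) Take $\theta$ and $M$ as in Theorem 1. For every rule $\varphi$ of radius $\ell$ and every training graph $\mathcal G'$ with degrees at most $\Delta$,
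$$
\frac{J^\varphi(\mathcal G_M)}M\le(1+\epsilon)\Big(C(\varphi,\mathcal G')+n\,d_{\ell+\rho}(\mathcal G',\mathcal G_M)\Big)+\epsilon .
$$

(b) Suppose the sequence is also locally convergent and hyperfinite. Then $J^*(\mathcal G_M)/M$ converges. Moreover, there are $\theta$, $\ell$ and $m_0$ with the following property. If $m\ge m_0$ and $\varphi$ minimizes $C(\cdot,\mathcal G_m)$ over radius-$\ell$ rules to within $\epsilon$, then
$$
J^\varphi(\mathcal G_M)\le J^*(\mathcal G_M)+2\epsilon M\qquad\text{for all }M\ge m_0 .
$$

The size of the training graph, the radius and the output alphabet are thus independent of the deployment size.

*3) Limits of transferability.*

**Theorem 3.** There are expander sequences $(\mathcal G^+_M)$ and $(\mathcal G^-_M)$, with degrees at most 15 and the same local limit, such that
$$
\limsup_M\frac{J^*(\mathcal G_M^+)}M\le3.501<3.505\le\liminf_M\frac{J^*(\mathcal G_M^-)}M .
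$$

We have not optimized the gap. Interleaving the two sequences shows that the convergence in Theorem 2(b) can fail without hyperfiniteness.

A stronger notion of similarity restores convergence. A sequence converges *local-globally* if, for every finite alphabet and radius, the set of attainable laws of labeled balls converges in Hausdorff distance [12]. By Lemma 1, $C^*_\theta$ is the minimum of a fixed linear functional over this set. Theorem 1 then shows that $J^*/M$ converges along every bottleneck-free, bounded-degree sequence that converges local-globally.

*4) Explicit optimal values.*

**Theorem 4.** Let $(\mathcal G_M)$ be bottleneck-free with degrees at most $\Delta$. Suppose its nodes can be covered by $o(M)$ disjoint paths. Then
$$
J^*(\mathcal G_M)/M\to1/2,\qquad L^*(\mathcal G_M)/M\to\sigma^2/6 .
$$

The lower bounds in this theorem hold on every graph. To first order, a square grid or a Hamiltonian cubic expander therefore performs as well as the complete graph.

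## 4. Proofs

### 4.1. Preliminaries

We use two published results.

- **Multicast scheduling [16].** Consider rooted trees in an $M$-node graph, with one message at each root. Suppose each edge lies in at most $c$ trees and each tree has depth at most $d$. Then all messages can be delivered to their trees in $O(c+d+\log^2M)$ rounds, using at most one packet per edge per round.
- **Steiner rounding [17].** Suppose $x\in\mathbb R_+^{\mathcal E}$ has total value at least 1 on every cut separating a set of terminals. Then, for all nonnegative edge lengths $l$, some edge set of length at most $2\sum_el_ex_e$ connects the terminals.

We also use three elementary facts.

*Background broadcast.* Each arc conflicts with at most $2\Delta-1$ others. A *round*, in which every arc may carry one packet, therefore takes $2\Delta$ slots. Apply multicast scheduling to one spanning tree per source. This delivers a new sample of every source to every node in a cycle of $c_0M$ slots, for an integer $c_0=O(\Delta)$. Repeating the cycle keeps all ages at most $2c_0M$, so $J^*\le2c_0M$.

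*Splitting.* An outward-directed tree with at least $R$ nodes can be made into an $R$-forest on the same nodes by deleting arcs. While it has more than $(\Delta+1)R$ nodes, cut off a minimal descendant subtree with at least $R$ nodes. That subtree has at most $\Delta R$ nodes, so more than $R$ remain.

*Counting.* Suppose a node set $A$ receives $P$ packets from outside during the first $K$ slots. Then
$$
\#\Big\{(j,k):\ j\notin A,\ k<K,\ \min_{i\in A}h^{(i)}_{j,k}<s\Big\}\le(P+M)\lceil s\rceil. \tag{4}
$$
Indeed, each received or initial sample has age below $s$ in at most $\lceil s\rceil$ slots.

### 4.2. From Policies to Plans: Theorem 1(b)

Let $b=\lfloor M/n\rfloor$, and let epoch $s$ consist of slots $sb,\dots,sb+b-1$. Take $N\ge2nT$ large and put $K=(N+T)b$. Some realization of an oblivious policy has average age at most $J^*+2$ over the first $K$ slots. Fix it, and let $x_e$ be the fraction of these slots in which arc $e$ succeeds.

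For a source $j$ and an epoch $s\ge1$, consider the arcs that successfully carry samples of $j$ generated in epoch $s$. They contain a tree directed away from $j$ that spans all recipients of those samples. If this tree has at least $R$ nodes, split it into an $R$-forest $F(j,s)$. Otherwise let $F(j,s)$ be empty. Each arc $e$ lies in at most $x_eK$ of these forests.

For $a=1,\dots,Q$, draw $(j_a,s_a)$ uniformly from $\mathcal V\times\{0,\dots,N-1\}$ and set $F_{a,t}=F(j_a,s_a+t)$. Let each $D_q$ be the set of successful arcs in a uniformly drawn slot. All draws are independent. Then
$$
\Pr(e\in D_q)=x_e,\qquad \Pr(e\in F_{a,t})\le\frac{x_eK}{MN}\le\frac{x_e}n+\frac1{2n^2}.
$$
The variable $\#\{a:e\in F_{a,t}\}-w_e/n$ thus has mean at most $Q/(2n^2)$ and variance at most $Q/2$. By Chebyshev's inequality and a union bound, $e$ violates (1) for some $t$ with probability at most $2T^2/Q$. Delete every tree containing such an arc. What remains is a plan.

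Call $(v,a)$ *spoiled* if a violating arc lies within distance $(\Delta+1)R$ of $v$, or if $j_a$ lies within distance $R$ of $v$. This has probability at most $\beta(2T^2/Q+1/M)$, where $\beta$ depends only on $\Delta$ and $R$.

Suppose $(v,a)$ is not spoiled, $t>n^2$, and slot $k$ lies in epoch $s_a+t$. Let the newest sample of $j_a$ at $v$ come from epoch $s_a+s$. Its age satisfies $h^{(v)}_{j_a,k}\ge(t-s-1)b$.

- If $s\ge1$, its tree has more than $R$ nodes and the piece containing $v$ was kept. Hence $v\in F_{a,s}$ and $ng_{a,t}(v)\le t-s$.
- If $s\le0$, then $ng_{a,t}(v)\le n^2\le t-s$.

In both cases, $g_{a,t}(v)\le(h^{(v)}_{j_a,k}/b+1)/n$. The epochs $t\le n^2$ add at most $1/n$ to the cost. Averaging and letting $N\to\infty$ gives
$$
C^*_\theta\le\frac{J^*+2}{nb}+\frac2n+n\beta\Big(\frac{2T^2}Q+\frac1M\Big).
$$
Since $nb\ge M-n$ and $J^*\le2c_0M$, part (b) follows. ∎

### 4.3. From Plans to Policies: Theorem 1(a)

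The free samples at the roots must now be delivered. Routing them directly to the roots could overload the links there. The next lemma moves the entry points at random so that no link is used often. A node counts as its own ancestor.

**Lemma 2 (supply trees).** Let $(\mathcal G_M)$ be bottleneck-free with degrees at most $\Delta$, and let $\eta>0$. There is $r$ such that, for all large $R$ and $M$, some set $\mathcal V_0$ of at least $(1-\eta)M$ nodes has the following property. For every $R$-forest $F$ there is a set $Z(F)$ of at most $2\eta M$ nodes, and for every $j\in\mathcal V_0$ there is a random tree $\mathcal S$ containing $j$, such that:

(i) every node of $F$ outside $Z(F)$ has an $F$-ancestor in $\mathcal S$;

(ii) $\Pr(e\in\mathcal S)\le\eta$ for every edge $e$ not contained in $\mathcal B_r(j)$.

*Proof.* Put $\lambda=\lceil4/\eta\rceil$. Choose $r$ from Definition 1, and let $\mathcal V_0$ be the set of $(\lambda,r)$-good nodes.

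*Entry points.* We construct forests $F_1\supseteq\dots\supseteq F_\lambda$. Let $F_1$ consist of the trees of $F$ that meet $\mathcal V_0$. In each tree of $F_i$, choose a good node of minimum depth and call it the *gate*. Let $W_i$ be the union of the root-to-gate paths and the radius-$r$ balls of $\mathcal G_M$ around the gates.

To obtain $F_{i+1}$, delete these paths and all nodes within distance $2r$ of a gate. Then discard the components that miss $\mathcal V_0$. Each remaining component is rooted at its top node.

Paths from different levels are disjoint, and so are balls from different levels. Hence each edge lies in at most two of $W_1,\dots,W_\lambda$.

*Few nodes are lost.* Let $f_i$ be the number of trees in $F_i$, so that $f_1\le M/R$. Consider a root-to-gate path of length $d$. If a subtree attached to it at depth $d'$ meets $\mathcal V_0$, that subtree has at least $d-d'$ nodes, by the choice of gate. For any integer $s\ge1$, the path therefore leaves at most $\Delta s$ such subtrees with fewer than $s$ nodes. The whole forest contains at most $M/s$ disjoint subtrees with at least $s$ nodes. Each further node deletion adds at most $\Delta$ components. Consequently,
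$$
f_{i+1}\le(\Delta s+\Delta^{2r+2})f_i+M/s .
$$
If $f_i=0$, all later forests are empty. Otherwise, taking $s=\lceil\sqrt{M/f_i}\,\rceil$ gives
$$
f_{i+1}/M\le(2\Delta+\Delta^{2r+2}+1)\sqrt{f_i/M}.
$$
As $\lambda$ and $r$ are fixed, all large $R$ satisfy $\Delta^{2r+1}\sum_{i\le\lambda}f_i\le\eta M$.

Let $Z(F)$ be the set of nodes in $F$ but not in $F_\lambda$. The gate is the only good node on its path. Every node of $Z(F)$ is therefore outside $\mathcal V_0$ or within distance $2r$ of a gate. Hence $|Z(F)|\le2\eta M$.

*Connecting the entry points.* Choose $i$ uniformly from $\{1,\dots,\lambda\}$. Contract each component of $W_i\cup\mathcal B_r(j)$ to a terminal. Each terminal contains the radius-$r$ ball of a good node. A cut separating terminals has such a ball on its smaller side, so it has at least $\lambda$ edges.

Apply Steiner rounding with $x_e=1/\lambda$. By the minimax theorem, there is a random edge set that connects the terminals and contains each edge with probability at most $2/\lambda$. Add $W_i\cup\mathcal B_r(j)$, and let $\mathcal S$ be a spanning tree of the component containing $j$.

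An edge outside $\mathcal B_r(j)$ is used with probability at most $4/\lambda\le\eta$, which proves (ii). Every node of $F_\lambda$ lies in a tree of $F_i$, and the root of that tree lies in $W_i$. This proves (i). ∎

*Proof of Theorem 1(a).* Implied constants below depend only on $\Delta$. Given $n$, take $\eta$ with $\sqrt\eta\le n^{-6}$, and take $R$ as in Lemma 2. Let $Q\ge n$, and let $M$ be large. Divide the sources into $Q$ classes of at most $\lceil M/Q\rceil$ sources each.

Reserve one slot in every $\lfloor n/(2c_0)\rfloor$ for the background broadcast. This keeps all ages at most $nM$ and slows other activity by a factor $1+O(1/n)$. In the remaining slots, cycle through stages $t=1,\dots,T$. Each stage has two phases.

*Supply phase.* For each $j\in\mathcal V_0$ of class $a$, independently draw a tree $\mathcal S_{j,t}$ from Lemma 2 applied to $F_{a,t}$.

An edge lies in $\mathcal B_r(j)$ for at most $\Delta^{r+1}$ sources. By Hoeffding's inequality and a union bound, every edge lies in at most $2\eta M$ trees, with probability tending to one. Each tree has at most $\eta\Delta M$ edges in expectation. By two applications of Markov's inequality, with probability at least $1/2$, at most $2\Delta\sqrt\eta M$ trees have more than $\sqrt\eta M$ edges.

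Fix an outcome with both properties, and drop the sources with oversized trees from this phase. Multicast scheduling delivers a new sample from every remaining source to its tree in $O(\sqrt\eta M)=O(M/n^2)$ slots.

*Local phase.* A *sweep* runs $D_1,\dots,D_Q$ once and then runs $\lceil Q/n\rceil$ rounds. It lasts $Q(1+O(1/n))$ slots and gives arc $e$ at least $w_e+Q/n$ transmissions. By (1), this suffices for $n$ packets for each class $a$ with $e\in F_{a,t}$.

Split each class into batches of at most $n$ sources. In sweep $i$, an arc of $F_{a,t}$ whose tail has depth $d$ carries batch $i-d$ of class $a$, if that batch exists. After at most $M/(Qn)+(\Delta+1)R+2$ sweeps, every batch has passed in order down every branch. Thus each node with an ancestor in $\mathcal S_{j,t}$ holds a sample of $j$ generated during the stage, unless $j$ was dropped.

Pad all stages to a common length $B\ge M/n$, counting background slots. We may take $B=(1+O(1/n))M/n$.

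*Average age.* Let $j$ have class $a$. Call $(v,j)$ *exceptional* if $j\notin\mathcal V_0$, if $j$ is dropped in some stage, or if $v\in Z(F_{a,t})$ for some $t$. These pairs form a fraction $O(T\sqrt\eta)=O(n^{-2})$. They contribute $O(M/n)$ to the average age.

For any other pair, the age throughout the stage following $t$ is at most
$$
\big(n\,g_{a,t}(v)+2\big)B .
$$
If $g_{a,t}(v)<n$, this follows from the last stage in which $v$ was served. If $g_{a,t}(v)=n$, it follows from the background broadcast. Each class contains at most a fraction $(1+Q/M)/Q$ of the sources. Averaging gives
$$
J^\pi/M\le(1+O(1/n))\,C+O(1/n),
$$
which proves part (a). ∎

### 4.4. Transfer: Theorem 2

Part (a) follows from Theorem 1(a) and (3).

For part (b), apply Theorem 1 with a small accuracy $\epsilon'$. We first construct a rule $\varphi_0$ satisfying
$$
C(\varphi_0,\mathcal G_M)\le C^*_\theta(\mathcal G_M)+\epsilon'\quad\text{for every }M. \tag{5}
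$$
The construction follows the local partitioning method of [13].

Fix $\gamma>0$. Choose $\kappa$ so that deleting a set $\mathcal E_0$ of at most $\gamma^2M$ edges leaves components of at most $\kappa$ nodes. Start with $U=\mathcal V$. Call a connected set $A\subseteq U$ *loose* if $|A|\le\kappa$ and at most $\gamma|A|$ edges join it to $U\setminus A$.

In each step, all nodes draw fresh random numbers from their features. A node acts if it belongs to a loose set and has the largest number within distance $2\kappa$. It removes from $U$ one loose set containing itself, which becomes a *cell*. Cells chosen in the same step are disjoint.

Let $X_i$ count the nodes in loose sets before step $i$. That step removes at least $\mathbb EX_i/\Delta^{2\kappa+1}$ nodes in expectation. Run $\lceil\Delta^{2\kappa+1}/\gamma\rceil$ steps. At least one has $\mathbb EX_i\le\gamma M$.

At that step, consider the components of $\mathcal G_M[U]-\mathcal E_0$. Those that are not loose have total size at most $2|\mathcal E_0|/\gamma\le2\gamma M$. Hence $\mathbb E|U|\le3\gamma M$, then and afterwards. Make the final remaining nodes singleton cells. The expected number of edges between cells is at most $(1+3\Delta)\gamma M$.

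Each cell now chooses its labels to minimize the sum of $c(v)$ over the nodes whose radius-$\rho$ balls it contains. Ties are broken using the features. This defines a local rule $\varphi_0$, whose radius $\ell$ is independent of $M$. Comparison with an optimal labeling gives
$$
C(\varphi_0,\mathcal G_M)\le C^*_\theta(\mathcal G_M)+2n\Delta^{\rho+1}(1+3\Delta)\gamma .
$$
A small $\gamma$ yields (5).

By (3), $C(\varphi_0,\mathcal G_M)$ converges. By (5) and Theorem 1, it is eventually within $O(\Delta\epsilon')$ of $J^*(\mathcal G_M)/M$. Since $\epsilon'$ is arbitrary, $J^*(\mathcal G_M)/M$ converges.

Choose $m_0$ so that Theorem 1 applies and $n\,d_{\ell+\rho}(\mathcal G_m,\mathcal G_M)\le\epsilon'$ whenever $m,M\ge m_0$. For the rule $\varphi$ in the statement,
$$
C(\varphi,\mathcal G_M)\le C(\varphi_0,\mathcal G_M)+\epsilon+2\epsilon'\le J^*(\mathcal G_M)/M+\epsilon+4\epsilon'.
$$
For small $\epsilon'$, Theorem 1(a) and $J^*\le2c_0M$ complete the proof. ∎

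### 4.5. Expanders: Theorem 3

The proof uses the familiar contrast between bipartite and non-bipartite regular graphs of large girth. Here a bipartition lets two relays take turns updating a common receiver.

By [18], there are infinite families of connected 6-regular graphs $H$, one bipartite and one non-bipartite, with girth tending to infinity. All their eigenvalues other than $\pm6$ have modulus at most $2\sqrt5$. Construct $\mathcal G(H)$ as follows.

- Keep $H$. Attach a *feeder* to each vertex $x$, and attach 14 *relays* $r_{x,1},\dots,r_{x,14}$ to that feeder.
- For each edge $xy$ and each $i\le14$, add a *client* adjacent to $r_{x,i}$ and $r_{y,i}$.
- Attach to each client seven pendant paths, called *chains*, of $10^4$ nodes each.

All degrees are at most 15. Per vertex of $H$ there are $294\cdot10^4$ chain nodes and 58 other nodes. The latter form a fraction $\nu<2\cdot10^{-5}$ of the graph.

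The graph $\mathcal G(H)$ can be partitioned into connected parts of bounded size, each containing one vertex of $H$. It therefore inherits edge expansion from $H$ and is bottleneck-free. Because the girth diverges, the two families eventually have identical ball statistics at every fixed radius.

*Bipartite $H$.* Fix an outward-directed spanning tree of $H$. For each side $\alpha\in\{0,1\}$, extend it through the feeders and relays on that side to all clients and chains. Split the resulting tree into an $R$-forest $F^\alpha$.

Count the arcs of $F^0$ and $F^1$ with multiplicity. No two are opposite, every in-degree is at most 2, and every out-degree is at most 14. König's edge-coloring theorem partitions them into 14 collision-free sets.

Take $Q$ divisible by $14n$, and repeat each of these sets $Q/14$ times among the $D_q$. Put $F_{a,t}=F^\alpha$ when $t\equiv a+7n\alpha\pmod{14n}$, and leave it empty otherwise. Condition (1) holds. Chain nodes are served every $7n$ epochs, and all other nodes at least every $14n$ epochs. Theorem 1(a) gives
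$$
\limsup J^*/M\le\tfrac72(1+\nu)<3.501 .
$$

*Non-bipartite $H$.* Fix any realization of an oblivious policy over $K\ge M^2$ slots. Let $y$ be the fraction of slots in which a client transmits to a relay, averaged over clients. Choose a chain, a source and a slot uniformly. Let $7MX$ be the smallest age of that source within that chain. The average age of the realization is at least $7M(1-\nu)\,\mathbb EX$.

A chain receives at most $(1-y)K/7$ packets from outside, on average. By (4), uniformly for $0\le z\le2$,
$$
\Pr(X\ge z)\ge1-(1-y)z-o(1). \tag{6}
$$

There are 14 relays per feeder and three clients per relay. A relay thus receives at most $(1/14+3y)K$ packets, on average. For a source, a slot and an index $i$, let $U$ be the set of vertices $x$ whose relay $r_{x,i}$ has age below $7Mz$. By (4), its density $u$ in $H$ satisfies
$$
\mathbb Eu\le(1/2+21y)z+o(1).
$$
Since $2\sqrt5/6<3/4$, the eigenvalue bound shows that the fraction of edges of $H$ missing $U$ is at least
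$$
(1-u)^2-\tfrac34u(1-u)=\tfrac9{16}-u+\tfrac74\big(u-\tfrac12\big)^2 .
$$
Consider the client of index $i$ on such an edge. Unless the source is that client or lies in its chains, every update reaches those chains through its two relays. All their ages are then at least $7Mz$. Hence
$$
\Pr(X\ge z)\ge\tfrac9{16}-(1/2+21y)z-o(1). \tag{7}
$$

If $y\ge0.0015$, integrating (6) gives $\mathbb EX\ge0.50075-o(1)$. Otherwise, integrate (6) on $[0,1]$ and the positive part of (7) on $[1,2]$. This gives
$$
\mathbb EX\ge\frac12+\frac{0.031^2}{2(0.5315)}-o(1)\ge0.5009-o(1).
$$
Therefore $\liminf J^*/M\ge7(0.50075)(1-\nu)>3.505$. ∎

### 4.6. Explicit Values: Theorem 4

*1) Age.* A node receives at most one packet per slot. Applying (4) to single nodes and summing over $s\le M$ gives $J^*\ge M/2-O(1)$.

For the upper bound, orient the covering paths that have at least $R$ nodes, and split them into an $R$-forest $F$. It covers $M-o(M)$ nodes, and its arcs are collision-free. Take $Q$ divisible by $n$ and $D_q=F$ for all $q$. Set $F_{a,t}=F$ when $t\equiv a\pmod n$, and leave it empty otherwise. This plan has cost at most $1/2+O(1/n)+o(1)$. Theorem 1(a) applies.

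*2) Lower bound on the error.* By scaling, take $\sigma=1$. We use the standard potential for threshold sampling; compare [7]. Let
$$
V(x)=\delta^2x^2/3-x^4/6\quad(|x|\le\delta),\qquad V(x)=\delta^4/6\quad(|x|>\delta).
$$
The derivative $V'$ is Lipschitz, $0\le V\le\delta^4/6$, and $V''/2\ge\delta^2/3-x^2$ almost everywhere. Itô's formula over one unit of time gives
$$
\mathbb EV(x+\Lambda)-V(x)\ge\delta^2/3-x^2-1/2 .
$$
Apply this to the $M-1$ errors at one node. At most one packet arrives per slot, and it lowers the sum of their potentials by at most $\delta^4/6$. The long-run sum of their mean squares is therefore at least
$$
(M-1)(\delta^2/3-1/2)-\delta^4/6 .
$$
Taking $\delta^2=M-1$ gives $L^*\ge M/6-O(1)$.

*3) Upper bound on the error.* Use the construction of Section 4.3 with the path forest $F$ for all sources, and the same supply trees in every stage. Packets now carry the sample taken at the start of their stage or background cycle. Nodes store these samples separately. Pairs whose receiver is outside $F$ also count as exceptional.

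Put $\delta^2=(n+1)B=(1+O(1/n))M$. A source *fires* when its stage sample differs by at least $\delta$ from its last fired sample, called its *reference*. Every node on its supply tree can evaluate this condition.

Replace the local phase by $\lceil M/n\rceil+(\Delta+1)R$ slots. In each, a node sends its successor in $F$ the lowest-indexed sample fired in this stage that it holds and has not yet sent. By induction, the $i$-th such sample leaves depth $d$ by slot $i+d$, provided it was supplied at or above that depth. The phase therefore finishes if at most $M/n$ sources fire. Call the opposite event an *overflow*.

Let $x_t$ be the stage sample minus the reference, after the firing decision. Then
$$
x_{t+1}=(x_t+\xi_t)\mathbf 1\{|x_t+\xi_t|<\delta\},\qquad \xi_t\sim\mathcal N(0,B).
$$
This chain is uniformly ergodic. In equilibrium, with $Y=x_t+\xi_t$, equating second and fourth moments gives
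$$
\mathbb E[Y^2;|Y|\ge\delta]=B,\qquad \mathbb E[Y^4;|Y|\ge\delta]=6B\,\mathbb Ex_t^2+3B^2 .
$$
The firing probability is thus at most $1/(n+1)$. The sources are independent, so the overflow probability tends to zero as $M\to\infty$. Splitting according to whether $|\xi_t|\le\delta n^{-1/4}$ bounds the fourth moment by $(1+o_n(1))\delta^2B$, where $o_n(1)\to0$ as $n\to\infty$. Hence $\mathbb Ex_t^2\le(1+o_n(1))M/6$.

Consider a uniform pair and a uniform slot in the long run, lying in stage $t+1$. Compare the receiver's newest sample with the reference of stage $t$.

- *They coincide.* This case contributes at most $\mathbb Ex_t^2+2B$ to the error.
- *The held sample is older.* All ages are at most $nM$. So the pair is exceptional, or an overflow occurred within the last $n^2+1$ stages. By Doob's inequality, the error has fourth moment $O(n^2M^2)$. By Cauchy–Schwarz, the contribution is at most $M/n$ once $\eta$ is small enough and $M$ is large enough.
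- *The held sample is newer.* It is one of the last two stage samples or the last two background samples. The error is at most $2\delta$ plus the magnitudes of a bounded number of increments, each over at most $2B$ slots. Its fourth moment on this event is $O(M^2)$.

The last case requires that the receiver is on the supply tree, that the source fires at $t+1$, or that a background sample was taken after the reference. The first two events have probability $O(\sqrt\eta+1/n)$.

For the third, background samples are $\Theta(nM)$ slots apart. In any $n+1$ stages the walk moves by at least $2\delta$ with a fixed positive probability, which forces a firing. The age of the reference thus has an exponential tail on scale $M$, and the third event has probability $o_n(1)$. By Cauchy–Schwarz, the last case contributes $o_n(1)M$.

Letting $M\to\infty$ and then $n\to\infty$ proves the theorem. ∎

**Remark.** Bottleneck-freeness cannot be omitted from Theorem 2(b). Join four equal square grids to one new node, by one edge each. These graphs are hyperfinite and have the same local limit as a single grid, for which $J^*/M\to1/2$. However, the four grids together receive at most one packet per slot from outside, and each must track about $3M/4$ outside sources. By (4), these pairs have average age at least $(3/2-o(1))M$. They form three quarters of all pairs, so $\liminf J^*/M\ge9/8$.

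## 5. Conclusion

On bottleneck-free networks of bounded degree, minimizing the all-to-all age is a local labeling problem to first order. For locally convergent hyperfinite sequences, a rule optimized on one sufficiently large graph yields near-optimal oblivious policies on all larger graphs. For expanders, identical local statistics do not even determine the optimal value. It remains open whether the reduction extends to general non-oblivious policies, to unbounded degrees, or to topologies that change within $O(M)$ slots.

## References

[1] X. Chen, N. NaderiAlizadeh, A. Ribeiro, and S. Saeedi Bidokhti, "Decentralized learning strategies for estimation error minimization with graph neural networks," *IEEE ICASSP*, 2026, arXiv:2601.12662.

[2] X. Chen, N. NaderiAlizadeh, A. Ribeiro, and S. Saeedi Bidokhti, "Transferable graphical MARL for real-time estimation in dynamic wireless networks," arXiv:2404.03227.

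[3] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[4] A. M. Bedewy, Y. Sun, and N. B. Shroff, "The age of information in multihop networks," *IEEE/ACM Trans. Netw.*, 2019.

[5] S. Farazi, A. G. Klein, and D. R. Brown, "Fundamental bounds on the age of information in multi-hop global status update networks," *J. Commun. Netw.*, 2019.

[6] V. Tripathi, R. Talak, and E. Modiano, "Information freshness in multi-hop wireless networks," arXiv:2111.09217.

[7] Y. Sun, Y. Polyanskiy, and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," *IEEE Trans. Inf. Theory*, 2020.

[8] X. Chen, X. Liao, and S. Saeedi Bidokhti, "Real-time sampling and estimation on random access channels: Age of information and beyond," arXiv:2007.03652.

[9] L. Ruiz, L. F. O. Chamon, and A. Ribeiro, "Transferability properties of graph neural networks," *IEEE Trans. Signal Process.*, 2023.

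[10] R. Garcia Camargo, Z. Wang, and A. Ribeiro, "Limit analysis of graph neural networks with wireless conflict graphs," arXiv:2606.03794.

[11] I. Benjamini and O. Schramm, "Recurrence of distributional limits of finite planar graphs," *Electron. J. Probab.*, 2001.

[12] H. Hatami, L. Lovász, and B. Szegedy, "Limits of locally–globally convergent graph sequences," *Geom. Funct. Anal.*, 2014.

[13] A. Hassidim, J. A. Kelner, H. N. Nguyen, and K. Onak, "Local graph partitions for approximation and testing," *IEEE FOCS*, 2009.

[14] T. Le and M. Weber, "On sparse graph limits for neural combinatorial optimization," arXiv:2611.01069.

[15] R. Sato, M. Yamada, and H. Kashima, "Random features strengthen graph neural networks," *SIAM SDM*, 2021.

[16] B. Haeupler, D. E. Hershkowitz, and D. Wajc, "Near-optimal schedules for simultaneous multicasts," *ICALP*, 2021.

[17] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, 1995.

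[18] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, 1988.
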